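# Neither Side Picks the Data: Cryptographic Model Certification against Malicious Auditors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryptographic model certification (CMC) lets a provider show that a secret model has a desired property on a data distribution. The main theorem of Luck et al. achieves this for every property that has an $n$-sample test, but it keeps the model secret only from an auditor who draws the audit data honestly. We extend the theorem to fully malicious auditors, under the same hypothesis on the test and with no further relaxation of the certified property.

A stronger proof system does not give this extension, because the verdict itself leaks. When both parties can sample from an unknown distribution on $N$ records, our protocol uses $\tilde O(\lambda nN)$ samples, where $\lambda$ is the security parameter. We prove that $\Omega(nN)$ samples are necessary already for accuracy. When inputs can be sampled publicly and only their noisy labels are unknown, $N$ shrinks to the number of labels. For accuracy, group fairness and other common audits with binary labels, security against malicious auditors then costs only a factor $O(\log^3 n)$ in data.

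## 1 Introduction

A model audit has to protect two parties. The auditor needs assurance that the model behaves well on the deployment distribution, and the provider needs the model to stay confidential. Luck et al. [1] formalized both goals and met them with a *commit-sample-prove* protocol. The provider commits to a model, the auditor sends a fresh dataset, and the provider proves in zero knowledge that the model passes a test on that dataset.

Their main theorem guarantees confidentiality against a semi-honest auditor. A footnote in [1] states that this restriction disappears if the underlying proof system is zero knowledge against malicious verifiers. That statement is incorrect, although the theorem itself is unaffected. An auditor who chooses the dataset chooses which fact about the model the verdict reveals. Letting the provider choose the dataset instead would bring back the data forging attacks of [1].

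We build the challenge from the data of both parties, so that it measures the model correctly whenever either party is honest. In our main construction the challenge is a collection of *signed* distributions over labels. The provider proves a statement about the multilinear extension of the test at these points.

| Result | Setting | Predicates | Auditor | Samples per party |
|---|---|---|---|---|
| [1], with repetition | plain sampling | all | semi-honest | $O(\lambda n)$, auditor only |
| Theorem 2(b) | plain sampling, $N$ records | all | **malicious** | $\tilde O(\lambda nN)$ |
| Theorem 1 | plain sampling, $N\ge100n$ | accuracy | malicious | $\Omega(nN)$ for some party |
| Theorem 2(a) | public inputs, binary labels | tractable (§3) | **malicious** | $O(\lambda n\log^3 n)$ |
| Theorem 2(b) | public inputs, binary labels | all | **malicious** | $\tilde O(\lambda n^2)$ |

*Table 1: Certification from an $n$-sample test with constant error. The upper bounds have statistical error $2^{-\lambda}$.*

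Our contributions are **(i)** an attack on the confidentiality of commit-sample-prove, with a lower bound for every protocol that resists it, **(ii)** a strengthening of the main theorem of [1] to malicious auditors, with sample complexity optimal up to $\lambda$ and logarithmic factors, and **(iii)** a construction for public inputs whose data cost does not depend on the input dimension or the model size.

## 2 Threat Model: Certification with an Untrusted Auditor

Either party may deviate arbitrarily, and a dishonest party may know the data distribution $\mathcal D$ exactly. Honest parties know it only through samples.

**Access to data.** A record is a pair $(x,y)\in\mathcal X\times[N]$, where $N\ge2$. Under $\mathcal D$, the part $x$ is produced from uniform coins by a public efficient sampler, and $y$ follows an unknown distribution $p_x$. Each party can privately query an oracle that returns an independent $y\sim p_x$ on input $x$. Two cases are of main interest.

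- *Plain sampling* is the case $|\mathcal X|=1$. The oracle returns i.i.d. samples from an unknown distribution on $N$ records, as in [1].
- With *public inputs*, $x$ is, for example, a random entry of a public corpus, and $y$ is a noisy annotation that either party can purchase. The set $\mathcal X$ may be exponentially large.

The provider's samples are fresh, so they are separate from its training data.

**Common coins.** The parties can toss common random coins. A dishonest party may abort after seeing a toss, but cannot bias it. We treat the tosses as ideal. Secure coin tossing [12] realizes them at the cost of a negligible additional error. All cryptographic primitives are assumed secure against adversaries that can query the data oracle.

## 3 Background

**Cryptographic tools.** Models are padded to a fixed length. We use a computationally hiding and binding commitment $\mathsf{Commit}$, and a proof system $\mathsf{ZKP}$ for NP with three standard properties.

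- It is perfectly complete.
- It is auxiliary-input zero knowledge against malicious verifiers.
- It has knowledge error $\kappa$. That is, for every efficient prover that chooses a statement, an expected polynomial-time extractor, given the statement and the prover's state, finds a witness with probability at least the acceptance probability minus $\kappa$.

**Certification predicates.** Let $F$ be the desired property of a model $h$, let $\tilde F$ be a relaxation of it, and let $f(h,S)\in\{0,1\}$ be an efficient test on $n$ records. Write $\pi(h)=\Pr_{S\sim\mathcal D^n}[f(h,S)=1]$. The hypothesis of [1, Theorem 2] is that, for every $h$,

$$F(h)=1\Rightarrow\pi(h)\ge1-p_{\rm fnr},\qquad \tilde F(h)\ne1\Rightarrow\pi(h)\le p_{\rm fpr}.\tag{1}$$

That theorem gives completeness error $p_{\rm fnr}$, binding, and knowledge error $\kappa+p_{\rm fpr}$. If $p_{\rm fnr}$ is negligible, it also gives zero knowledge against a semi-honest auditor.

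**Tractable predicates.** For fixed $h$ and $x_1,\dots,x_n$, the *multilinear extension* of $f$ is

$$\hat f(z_1,\dots,z_n)=\sum_{y\in[N]^n}f\big(h,(x_i,y_i)_{i\le n}\big)\prod_{i=1}^n z_i(y_i),\qquad z_i\in\mathbb R^N.$$

We call $f$ *tractable* if $\hat f$ can be evaluated at rational points in polynomial time. By dynamic programming, this holds whenever $f$ is computed by reading the labels once with polynomially many states. The reading order may depend efficiently on $h$ and the $x_i$.

Thresholds on accuracy, demographic parity and equalized odds are tractable, since they need a constant number of counters. So are thresholds on the area under the ROC curve, by reading the records in order of score.

## 4 Attacking Zero Knowledge in CMC

### 4.1 A Probing Attack

Suppose an insurer submits a claims model to an accuracy audit with an error threshold in $[0,1)$, and the auditor wants to know how it treats a particular applicant. In commit-sample-prove, the auditor sends $n$ copies of that applicant, labeled "deny". The empirical error is $0$ or $1$, so the insurer completes the proof exactly when its model denies the claim.

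Two accurate models can differ on this applicant, so no simulator matches both views. This is a selective-failure attack in the sense of [13], and it works against every proof system.

### 4.2 Every Defense Needs More Data

One might try to check the auditor's dataset against the provider's own samples. The next theorem limits this and every other defense under plain sampling.

Take $N$ inputs, all with true label $0$, so that a model $h:[N]\to\{0,1\}$ has error $\ell(h)=\mathcal D(h^{-1}(1))$. Let $F$ say that $\ell(h)\le\frac12+\delta$, and let $\tilde F$ say that $\ell(h)\le\frac12+3\delta$. This accuracy audit has a constant-error test with $n=\lceil\delta^{-2}\rceil$.

**Theorem 1.** *Let $0<\delta\le1/64$ and $N\ge100/\delta^2$. Consider a protocol in which each honest party draws at most $m$ samples. Suppose the following hold for every $\mathcal D$ on $[N]$.*

- ***(C)*** *If $F(h)=1$, an honest execution accepts with probability at least $0.9$.*
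- ***(S)*** *If $\tilde F(h)\ne1$ and the provider runs its algorithm on $h$ with any fixed list in place of its samples, the honest auditor accepts with probability at most $0.1$.*
- ***(Z)*** *If $F(h)=F(h')=1$ and the auditor runs its algorithm with any fixed list in place of its samples, its probabilities of accepting honest providers holding $h$ and $h'$ differ by at most $0.1$.*

*Then $m>N/(4096\,\delta^2)$.*

These conditions are weak forms of completeness, soundness and zero knowledge against malicious auditors. The theorem applies to any model class that shatters $N$ inputs. For such a class, some party needs as many samples, up to constants, as agnostic learning in VC dimension $N$.

The proof constructs two worlds. In one, the auditor's data is rigged against a good model. In the other, the provider's data is rigged in favor of a bad model. Rotating a Poisson rate in the complex plane gives the model and the two datasets exactly the same joint law in both worlds. The proof is in Appendix B.

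## 5 Secure Certification against Malicious Auditors

### 5.1 Security Definitions

The first three requirements are those of [1]. The fourth is stronger. As in [1], extractors and simulators may sample data.

**Completeness.** If $F(h)=1$, an honest execution accepts except with the stated error.

**Binding.** No efficient provider opens its commitment to two different models, except with negligible probability.

**$\tilde F$-relaxed knowledge soundness with error $\kappa'$.** Every efficient provider that is accepted with probability $p_{\rm acc}$ has an expected polynomial-time extractor that succeeds with probability at least $p_{\rm acc}-\kappa'$. Success means opening the commitment either to a model satisfying $\tilde F$ or to two different models.

**Zero knowledge against malicious auditors.** Every efficient auditor has an efficient simulator, which is not given $h$, whose output is computationally indistinguishable from the auditor's view. This must hold for every $h$ with $F(h)=1$ and every auxiliary input, which may depend on $h$ and $\mathcal D$.

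### 5.2 Protocol Template

Put $\gamma=1-p_{\rm fnr}-p_{\rm fpr}$ and $\tau=p_{\rm fpr}+\gamma/2$.

1. The provider sends $\mathsf{com}=\mathsf{Commit}(h;\rho)$.
2. The parties run the *challenge phase* of Appendix C, which does not use $h$. It either aborts or produces a public transcript $\sigma$ that assigns a number $\mathsf{Score}(h,\sigma)$ to every model.
3. The provider uses $\mathsf{ZKP}$ to prove knowledge of $(h,\rho)$ with $\mathsf{com}=\mathsf{Commit}(h;\rho)$ and $\mathsf{Score}(h,\sigma)\ge\tau$. It aborts if its score is lower.

**Theorem 2 (main).** *Suppose (1) holds with a constant gap $\gamma>0$, and let $n,N\le\mathrm{poly}(\lambda)$. The template has a polynomial-time instantiation that is*

- *complete with error $2^{-\lambda}$,*
- *binding,*
- *$\tilde F$-relaxed knowledge sound with error $\kappa+2^{-\lambda}$, and*
- *zero knowledge against malicious auditors.*

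*The number of oracle queries made by each honest party is at most*

*(a) $O\big(\lambda nN\log^3(nN)\big)$ if $f$ is tractable;*

*(b) $O\big(\lambda nN\log(nN)\cdot\min\{n,|\mathcal X|\}\big)$ for every efficient $f$.*

*Proof sketch.* By comparing label counts, the parties can agree on an estimate of $p_x$ to any chosen precision. A cheater may still control the direction of the remaining error. Making all $n$ errors harmless directly takes about $nN$ labels per distinct input, which gives (b).

For (a), the parties start with a coarse estimate and toss a coin. Heads doubles the number of labels and tails stops. A signed telescoping sum of the estimates has mean $p_x$ however the cheater directs the errors, because each error is fixed before the coin that determines its sign. The variance of this sum is a small fraction of the variance of one true label. Multilinearity then shows that $\hat f$ changes little, for any $f$. Appendix C gives the full proof.

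### 5.3 Example: CMC for Accuracy

As in [1], let $F$, $f$ and $\tilde F$ use the error thresholds $t$, $t+\delta$ and $t+2\delta$. With $n=\lceil\delta^{-2}\rceil$, Hoeffding's inequality gives $p_{\rm fnr},p_{\rm fpr}\le e^{-2}$.

With public inputs and binary labels, each party needs $O(\lambda\delta^{-2}\log^3(1/\delta))$ labels. The semi-honest protocol of [1] uses $O(\lambda\delta^{-2})$. Under plain sampling, each party needs $\tilde O(\lambda N/\delta^2)$ samples, and Theorem 1 shows that the factor $N/\delta^2$ cannot be improved for large $N$.

## 6 Conclusion and Future Work

Every property certifiable by commit-sample-prove can be certified without trusting the auditor, provided that both parties can sample data and the non-public part of a record has polynomially many values. Theorem 1 shows that the dependence on this number is inherent.

Two questions remain. The signed challenge is statistically correct for every $f$, but we can evaluate its score efficiently only for tractable $f$. We do not know whether the quadratic cost in Theorem 2(b) is needed for the remaining predicates. Our challenge phase is also sequential, and we have not optimized its rounds or constants.

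## A Related Work

**Cryptographic audits.** The closest work is [1], from which we take the framework and the two-extraction argument in §C.4. Earlier proofs of accuracy [2, 3] allow malicious verifiers, but their public statement includes the outcome on the chosen dataset, which is what the attack in §4.1 exploits. More recent work studies manipulation by the provider [4], population guarantees from zero-knowledge evaluation [5], and near-optimal reuse of hidden data [6]. To our knowledge, none of it hides the model from a party that forges the audit data.

**Verification with samples.** Checking a claimed distribution against one's own samples is the approach of Chiesa and Gur [7], and our direct block below is an instance of it. Delegating labels to a prover appears in [8]. Reaching a common answer from independent data is related to replicability [9].

**Techniques.** Randomly truncated telescoping sums were developed for debiasing by McLeish [10] and by Rhee and Glynn [11]. We use them with adversarially chosen approximations, inside a multilinear extension. Coordinate-wise replacement and the noise operator are standard tools; see [14]. Poissonized two-prior arguments are standard for lower bounds, and complex analysis is used for related purposes in [15].

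## B Proof of Theorem 1

Put $k=(32\delta)^{-2}-2$. Then $k\ge2$ and $k\ge1/(2048\delta^2)$. Assume for contradiction that $m\le Nk/2$.

**Two matching weights.** Let $\Lambda$ be exponential with mean $k$. Given $\Lambda$, let $a$ and $b$ be independent Poisson variables with mean $\Lambda$. Choose $\theta\in(0,\pi/2)$ with $\cos\theta=\frac{k+1}{k+2}$, and put $\zeta=e^{i\theta}$. Then

$$\sin\theta=\frac{\sqrt{2k+3}}{k+2}\ge\frac1{\sqrt{k+2}}=32\delta.$$

Define

$$u=2\zeta^{a}\exp\!\Big(\Lambda\big(1-\zeta-\tfrac1k\big)\Big),\qquad v=2\bar\zeta^{\,b+1}\exp\!\Big(\Lambda\big(1-\bar\zeta+\tfrac{1-2\bar\zeta}{k}\big)\Big).$$

The coefficients of $\Lambda$ in the two exponents have real parts $\frac1{k+2}-\frac1k$ and $0$. Hence $|u|,|v|\le2$.

The joint density of $(\Lambda,a,b)$ is $\frac1k e^{-\Lambda/k-2\Lambda}\Lambda^{a+b}/(a!\,b!)$. Put $c=1+\zeta+2/k$. Multiplying the density by $u$ or by $v$ and integrating out $\Lambda$ gives, respectively,

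$$\frac{2\zeta^a}{k\,a!\,b!}\int_0^\infty\Lambda^{a+b}e^{-c\Lambda}\,d\Lambda,\qquad \frac{2\bar\zeta^{\,b+1}}{k\,a!\,b!}\int_0^\infty\Lambda^{a+b}e^{-\bar\zeta c\Lambda}\,d\Lambda.$$

Both $c$ and $\bar\zeta c$ have positive real part. Both expressions therefore equal $\frac2k\binom{a+b}{a}\zeta^ac^{-a-b-1}$, so

$$\mathbb E[u\mid a,b]=\mathbb E[v\mid a,b].\tag{2}$$

The Poisson generating function gives $\mathbb E[u\mid\Lambda]=2e^{-\Lambda/k}$, which is real, and $\mathbb E[v\mid\Lambda]=2\bar\zeta e^{\Lambda(1-2\bar\zeta)/k}$. Integrating the latter gives $\mathbb E[\Lambda v]=k\zeta/2$. Thus

$$\mathbb E[\Lambda\operatorname{Im}u]=0,\qquad\mathbb E[\Lambda\operatorname{Im}v]=\tfrac k2\sin\theta\ge16k\delta.\tag{3}$$

**Two worlds.** Draw independent copies $(\Lambda_j,a_j,b_j)$ for $j\in[N]$, and let $\mathcal D(j)$ be proportional to $\Lambda_j$. Independently for each $j$, set $h(j)=1$ with probability

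$$\tfrac12+\tfrac14\operatorname{Im}u_j\ \text{ in World 1},\qquad\tfrac12+\tfrac14\operatorname{Im}v_j\ \text{ in World 2}.$$

To form the auditor's list $S$, shuffle the multiset with $a_j$ copies of each $j$ and keep the first $m$ entries. If there are fewer than $m$, use a fixed default list. Form the provider's list $T$ from the $b_j$ in the same way. By (2), the triple $(S,T,h)$ has the same law in both worlds.

Given the rates and the event $\sum_ja_j\ge m$, the list $S$ has law $\mathcal D^m$. The sum $\sum_ja_j$ has mean $Nk$ and variance $N(k+k^2)\le2Nk^2$. By Chebyshev's inequality, the default list is used with probability at most $8/N<0.001$. The same holds for $T$.

In World 1, the variables $\Lambda_j(h(j)-\frac12-\delta)$ are i.i.d. By (3) their mean is $-k\delta$, and their second moment is at most $2k^2$. Their sum is therefore negative, so that $F(h)=1$, except with probability $2/(N\delta^2)\le0.02$.

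In World 2, the variables $\Lambda_j(h(j)-\frac12-3\delta)$ have mean at least $k\delta$. The same estimate shows that $\tilde F(h)\ne1$ except with probability $0.02$.

**The contradiction.** Let $A(S,T,h)$ be the acceptance probability when the parties run their prescribed algorithms on these lists. Let $h^*\equiv0$, which satisfies $F$ for every $\mathcal D$. Condition (C) gives $\mathbb E A(S,T,h^*)\ge0.9-0.002$.

In World 1, $T$ is independent of $(S,h)$ given the rates. Apart from the default event, it is therefore an honest provider's sample. Apply (Z) to $h$ and $h^*$ for each value of the rates, $S$ and $h$ with $F(h)=1$. This gives

$$\mathbb E A(S,T,h)\ge0.898-0.1-0.02-0.002>0.7.$$

In World 2, $S$ is independent of $(T,h)$ given the rates. Apart from the default event, it is an honest auditor's sample. Condition (S) gives

$$\mathbb E A(S,T,h)\le0.1+0.02+0.001<0.2.$$

The two expectations are equal, which is a contradiction. Hence $m>Nk/2\ge N/(4096\delta^2)$. ∎

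## C Details of the Protocol and Proof of Theorem 2

Fix

$$\eta=\frac\gamma{12},\qquad J=\Big\lceil\log_2\frac{4n}\eta\Big\rceil,\qquad L=\ln\frac{8nJN}\eta,\qquad s=\lceil\sqrt{2L}\rceil+1.$$

For a distribution $q$ supported within the support of $p$, write $\chi^2(q\|p)=\sum_y(q(y)-p(y))^2/p(y)$, where the sum is over the support of $p$. Centering $a$ and applying Cauchy–Schwarz gives

$$\langle a,q-p\rangle^2\le\chi^2(q\|p)\operatorname{Var}_p(a)\qquad\text{for all }a\in\mathbb R^N.\tag{4}$$

In §C.1–C.3, the dishonest party may be computationally unbounded.

### C.1 Agreeing on an Estimate

For $0<\alpha\le1$, the procedure $\mathsf{Agree}(x,\alpha)$ runs as follows.

1. Each party queries $x$ exactly $m(\alpha)=\lceil256s^2N/\alpha\rceil$ times. For each $y$ it announces the integer $\lfloor\sqrt{C_y}\rfloor$, where $C_y$ is its count of label $y$. The order of the announcements is irrelevant.
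2. Let $r_y$ be the smaller of the two announcements for $y$, and put $W_y=\max\{r_y-s,0\}^2$.
3. The call *fails* if the announcements for some $y$ differ by more than $2s$, or if $W=0$. Otherwise it outputs $q=W/\sum_yW_y$.

Put $\mu_y=m(\alpha)p_x(y)$. Call a party *accurate* in this call if each of its announcements is within $s$ of $\sqrt{\mu_y}$.

**Lemma 1.** *An honest party is inaccurate with probability at most $2Ne^{-L}$. If both parties are accurate, the call does not fail. If one party is accurate and the call does not fail, then $q$ is supported within the support of $p_x$ and $\chi^2(q\|p_x)\le\alpha$.*

*Proof.* By the Chernoff and Bernstein inequalities, except with probability $2e^{-L}$,

$$\mu_y-\sqrt{2\mu_yL}\le C_y\le\mu_y+\sqrt{2\mu_yL}+L.$$

This implies $|\sqrt{C_y}-\sqrt{\mu_y}|\le\sqrt{2L}$. A union bound over $y$ proves the first claim.

Now suppose one party is accurate and all pairs of announcements differ by at most $2s$. The second condition is automatic if both parties are accurate. Then

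$$\sqrt{\mu_y}-4s\le\sqrt{W_y}\le\sqrt{\mu_y},\qquad\text{so}\qquad0\le\mu_y-W_y\le8s\sqrt{\mu_y}.$$

In particular, $W$ vanishes outside the support of $p_x$. For $w=W/m(\alpha)$ we obtain

$$\sum_y\frac{(w(y)-p_x(y))^2}{p_x(y)}\le\frac{64s^2N}{m(\alpha)}\le\frac\alpha4.\tag{5}$$

Let $c=\sum_yw(y)$. Cauchy–Schwarz and (5) give $(1-c)^2\le\frac14$. Hence $c\ge\frac12$, and the call does not fail. The left side of (5) equals $c^2\chi^2(q\|p_x)+(1-c)^2$, so $\chi^2(q\|p_x)\le\alpha$. ∎

### C.2 One Block

A block begins by drawing $x_1,\dots,x_n$ with common coins. Write $p_i=p_{x_i}$. For a model $h$, the block's target is

$$T=\hat f(p_1,\dots,p_n)\in[0,1],\qquad\text{which satisfies }\mathbb E\,T=\pi(h).$$

The block is declared *void* if a call to $\mathsf{Agree}$ fails. A block that is neither void nor aborted is *completed*, and defines a value $V\in[0,1]$ for each $h$. There are two versions.

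**Signed block, for part (a).** Put $\alpha_j=\eta^22^{-j}/J$. Process the positions $i=1,\dots,n$ one after another. At position $i$, for $j=0,1,\dots$:

1. Compute $q^j\leftarrow\mathsf{Agree}(x_i,\alpha_j)$.
2. Toss a fair common coin. On heads, continue with $j+1$. On tails, finish the position with
$$z_i=2^jq^j-\sum_{l<j}2^lq^l.\tag{6}$$

The block is also void if some position sees $J$ heads, or if the next call would raise a party's queries in this block above $4nJ\,m(\alpha_0)/\eta$. The value $V$ is $\hat f(z_1,\dots,z_n)$, clipped to $[0,1]$.

**Direct block, for part (b).** Call $\mathsf{Agree}(x,\eta^2/(2n))$ once for each distinct $x$ among the $x_i$, and let $q_i$ be the output for $x_i$. Then use common coins to draw $\lceil4/\eta^2\rceil$ label vectors from $q_1\times\dots\times q_n$. The value $V$ is the average of $f$ over the resulting datasets.

**Lemma 2.** *Both versions satisfy the following, conditionally on any history before the block.*

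1. *If both parties are honest, the block is void with probability at most $\eta$.*
2. *If at least one party is honest, then for every fixed $h$,*
$$\mathbb E\big[\,|V-T|\cdot\mathbf 1[\text{completed}]\,\big]\le\eta.$$

*Proof.* A block makes at most $nJ$ calls, each with fresh samples. By Lemma 1, a given honest party is inaccurate in some call with probability at most $2nJNe^{-L}=\eta/4$.

**Part 1.** Some call fails with probability at most $\eta/2$. In a signed block, some position sees $J$ heads with probability at most $n2^{-J}\le\eta/4$. A position reaches level $j$ with probability at most $2^{-j}$, and $m(\alpha_j)\le2^jm(\alpha_0)$. Without the cap, the expected number of queries would thus be at most $nJ\,m(\alpha_0)$. By Markov's inequality, the cap voids the block with probability at most $\eta/4$.

**Part 2, direct block.** Suppose the honest party is always accurate and no call fails. Since $1+\chi^2$ is multiplicative over products,

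$$d_{\rm TV}\Big(\prod_iq_i,\prod_ip_i\Big)\le\tfrac12\sqrt{\big(1+\tfrac{\eta^2}{2n}\big)^n-1}\le\frac\eta2.$$

Hence $|\hat f(q_1,\dots,q_n)-T|\le\eta/2$. The label vectors are drawn after the $q_i$ are fixed, so their average deviates from $\hat f(q_1,\dots,q_n)$ by at most $\eta/4$ in expectation. Inaccuracy contributes at most another $\eta/4$.

**Part 2, signed block.** We define an ideal execution, bound the error at one position, and then combine the positions.

*Ideal execution.* Follow the real execution until the block is voided or aborted, or until the honest party is inaccurate. From then on, replace every estimate not yet fixed, including that of the current call, by the true distribution $p_i$. Keep the coins already tossed, and toss the remaining ones fairly. A position that sees $J$ heads stops with $q^J=p_i$ and uses (6) with $j=J$.

Call the resulting vectors $\tilde z_i$. They equal the $z_i$ whenever the real block is completed with the honest party accurate throughout. By Lemma 1, each $q^j$ in the ideal execution satisfies $\chi^2(q^j\|p_i)\le\alpha_j$. It is also fixed before the coin that follows it.

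*One position.* Condition on the history before position $i$. Let $K\le J$ be the level at which the position stops. Let $\xi_j=+1$ if the coin following $q^j$ is heads, and $\xi_j=-1$ otherwise. Then

$$\tilde z_i-p_i=\sum_{j=0}^{J-1}\mathbf 1[K\ge j]\;2^j\,\xi_j\,(p_i-q^j).\tag{7}$$

Indeed, by (6), both sides equal $\sum_{j<K}2^j(p_i-q^j)-2^K(p_i-q^K)$, where the last term vanishes if $K=J$.

The summands of (7) are martingale differences, so $\mathbb E\,\tilde z_i=p_i$. Their orthogonality, (4), and $\Pr[K\ge j]=2^{-j}$ give, for every $a\in\mathbb R^N$,

$$\mathbb E\langle a,\tilde z_i-p_i\rangle^2\le\sum_{j=0}^{J-1}2^{-j}\,4^j\alpha_j\operatorname{Var}_{p_i}(a)=\eta^2\operatorname{Var}_{p_i}(a).\tag{8}$$

*All positions.* Condition on $x_1,\dots,x_n$. Draw $y_i\sim p_i$ independently of each other and of the execution. Put $z_i'=p_i+\eta(e_{y_i}-p_i)$, where $e_y$ is the standard basis vector. Then $\langle a,z_i'\rangle$ has mean $\langle a,p_i\rangle$ and variance exactly $\eta^2\operatorname{Var}_{p_i}(a)$. Define

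$$H_i=\mathbb E\big(\hat f(\tilde z_1,\dots,\tilde z_i,z'_{i+1},\dots,z'_n)-T\big)^2.$$

Given the history before position $i$ and the vectors $z'_{i+1},\dots,z'_n$, the function $\hat f$ is a fixed linear form $\langle a,\cdot\rangle$ in its $i$th argument. This form has the same conditional mean at $\tilde z_i$ and at $z_i'$. By (8), its conditional variance at $\tilde z_i$ is no larger. Hence $H_i\le H_{i-1}$, and so $H_n\le H_0$.

For $A\subseteq[n]$, let $f_A$ be $\hat f$ evaluated at $e_{y_i}-p_i$ in the positions of $A$ and at $p_i$ elsewhere. Multilinearity gives

$$f_\emptyset=T,\qquad f\big(h,(x_i,y_i)_i\big)=\sum_Af_A,\qquad\hat f(z'_1,\dots,z'_n)=\sum_A\eta^{|A|}f_A.$$

If $i\in A\setminus A'$, then $f_A$ has mean zero over $y_i$, while $f_{A'}$ does not depend on $y_i$. The $f_A$ are therefore pairwise orthogonal, and

$$H_0=\sum_{A\ne\emptyset}\eta^{2|A|}\,\mathbb E f_A^2\le\eta^2\operatorname{Var}(f)\le\frac{\eta^2}4.$$

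It follows that $\mathbb E|\hat f(\tilde z_1,\dots,\tilde z_n)-T|\le\eta/2$. Clipping cannot increase the distance to $T$, and inaccuracy adds at most $\eta/4$. ∎

### C.3 The Challenge Phase

Run $B=\lceil(\lambda+2)/\eta^2\rceil$ blocks in sequence. Abort if a party aborts or if more than $2\eta B$ blocks are void. Otherwise output the transcript $\sigma$. Define $\mathsf{Score}(h,\sigma)$ as the average of the $B$ block values, with void blocks counted as $0$.

**Lemma 3.** *Let $\beta=2^{-\lambda-1}$. Two honest parties abort with probability at most $\beta$. If at least one party is honest, then for every fixed $h$,*

$$\Pr\big[\text{no abort, and }|\mathsf{Score}(h,\sigma)-\pi(h)|\ge\gamma/2\big]\le\beta.$$

*Proof.* By Lemma 2(1) and Hoeffding's inequality, honest parties abort with probability at most $e^{-2\eta^2B}\le\beta$.

For the second claim, draw the inputs of all $B$ blocks even after an abort. The targets $T_1,\dots,T_B$ are i.i.d. in $[0,1]$ with mean $\pi(h)$. Their average is within $\eta$ of $\pi(h)$ except with probability $2e^{-2\eta^2B}$.

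The variables $|V_b-T_b|\cdot\mathbf 1[\text{block }b\text{ completed}]$ lie in $[0,1]$ and have conditional means at most $\eta$, by Lemma 2(2). By the Azuma–Hoeffding inequality, their average is at most $2\eta$ except with probability $e^{-2\eta^2B}$.

If there is no abort, void blocks contribute a further error of at most $2\eta$. The total error is at most $5\eta<\gamma/2$, except with probability $3e^{-2\eta^2B}\le\beta$. ∎

### C.4 Proof of Theorem 2

**Cost.** We have $B=O(\lambda)$, $J=O(\log2n)$ and $s^2=O(\log(nN))$. Because of the cap, a signed block uses $O(nNJ^2s^2)$ queries per party. A direct block uses $O(nNs^2\min\{n,|\mathcal X|\})$. This gives (a) and (b). The score is computable in polynomial time for direct blocks, and for signed blocks when $f$ is tractable. The statement in Step 3 is therefore in NP.

**Binding.** This is inherited from $\mathsf{Commit}$.

**Completeness.** If $F(h)=1$, then $\pi(h)\ge\tau+\gamma/2$ by (1). By Lemma 3, the challenge phase finishes with a score of at least $\tau$ except with probability $2\beta=2^{-\lambda}$. The proof is then accepted.

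**Knowledge soundness.** We adapt the extractor of [1]. Let $\omega$ be the provider's state after it sends $\mathsf{com}$. A *trial* runs the challenge phase from $\omega$ against the honest auditor, with fresh coins and samples, and then runs the extractor of $\mathsf{ZKP}$. The trial succeeds if it obtains a valid witness. Its success probability $\epsilon(\omega)$ satisfies $\mathbb E\,\epsilon(\omega)\ge p_{\rm acc}-\kappa$.

Our extractor runs one trial and stops if it fails. Otherwise it repeats trials until a second one succeeds, and outputs both openings. The repetition is entered with probability $\epsilon(\omega)$ and lasts $1/\epsilon(\omega)$ trials in expectation. By Wald's identity, the expected running time is at most twice that of one trial.

Suppose the first trial returns $h$. The extractor can then fail only if $\tilde F(h)\ne1$ and the second success returns the same $h$. If $\tilde F(h)\ne1$, then $\pi(h)\le\tau-\gamma/2$. Given $\omega$, later trials are independent of the first, so $h$ is a fixed model for them. By Lemma 3, each of them succeeds with the model $h$ with probability at most $\beta$. The second success thus returns $h$ with probability at most $\beta/\epsilon(\omega)$.

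Given $\omega$, the extractor therefore succeeds with probability at least $\epsilon(\omega)-\beta$. Averaging over $\omega$ gives at least $p_{\rm acc}-\kappa-2^{-\lambda}$.

**Zero knowledge.** Fix an efficient auditor. The simulator commits to the all-zero string and plays the honest provider in the challenge phase, which needs the data oracle but no model. If that phase does not abort, it runs the simulator of $\mathsf{ZKP}$ with the auditor's state as auxiliary input.

Let $F(h)=1$. Consider the hybrid that commits to $h$ and otherwise behaves like the simulator. The provider is honest, so Lemma 3 applies whatever the auditor does. Except with probability $\beta$, either the challenge phase aborts or $(h,\rho)$ is a valid witness. By the zero-knowledge property of $\mathsf{ZKP}$, the real view and the hybrid can be distinguished with advantage at most $\beta$ plus a negligible term.

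The hybrid uses $(h,\rho)$ only to form $\mathsf{com}$. By hiding, it is indistinguishable from the simulation. ∎
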